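# SEPARATE TUNING MAKES ENSEMBLE SUBSET REGRESSION A SPARSE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ensemble subset regression (ENSURE) averages ridge regressions fitted to uniformly sampled feature subsets. When the members share a penalty, such an average is known to behave like another ridge regression. In ENSURE, however, each member selects its own penalty by generalized cross-validation (GCV). We show that this changes the nature of the estimator. For independent Gaussian features, the average divided by the sampling ratio is asymptotically a smooth thresholding rule. With $n$ observations and $m$ nonzero coefficients among $p$, where $1\ll m\ll p$, it can be made consistent exactly when $n\gg\sqrt{mp}$. Its worst-case excess risk at the best subset size is then asymptotically $\sqrt{mp/\pi}/n$. Every fixed-penalty ensemble requires $n\gg p$. Inflating the degrees of freedom in GCV by any fixed factor above one gives the minimax rate $m\log(ep/m)/n$. When $p$ and the subset size are proportional to $n$, we find the limiting risk of the unscaled ensemble. It can beat optimally tuned ridge regression if and only if some coefficient carries a nonvanishing share of the signal.

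**Key words and phrases:** Feature subset, generalized cross-validation, James–Stein estimator, ridge regression, sparsity, thresholding.

## 1. Introduction

A simple way to predict from many features is to fit small models to random feature subsets and average the results (Ho (1998)). Zhu, Liang and Ruppert (2023) developed this idea for linear models under the name ensemble subset regression (ENSURE). Each member is a ridge regression on a uniformly sampled subset, with its penalty chosen by generalized cross-validation (GCV; Golub, Heath and Wahba (1979)). They reported that ENSURE often outperforms ridge regression on all the features, and that its relative performance improves as the coefficients become sparser. They left the mechanism open.

The theory of feature ensembles gives little reason to expect such behavior. LeJeune, Javadi and Baraniuk (2020) showed that the best least squares ensemble asymptotically matches the best ridge regression. For asymptotically free sketches with a common penalty, Patil and LeJeune (2024) showed that the ensemble risk is a ridge risk plus a nonnegative variance term. Ruben et al. (2025) showed, for deterministic equivalents of the risk, that no random feature ensemble outperforms tuned kernel ridge regression. In all of these results, ridge regression is the limit of what an ensemble achieves.

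In this article, we ask whether it matters that ENSURE tunes its members *separately*. We find that it does. A member that misses the important features sees only noise, and GCV shrinks it almost to zero. A member that contains an important feature is shrunk much less. An equally weighted average over uniformly drawn subsets therefore distinguishes among the features, although it has no selection step.

We quantify this effect for independent Gaussian features, with $m$ nonzero coefficients among $p$. After division by the sampling ratio, the ensemble needs a sample size of order

- $p$ with any fixed penalty;
- $\sqrt{mp}$ with GCV;
- $m\log(ep/m)$ with inflated GCV.

For GCV, we identify the limiting estimator, the best subset size, and the exact constant in the worst-case risk. We also determine when the unscaled ensemble can beat optimally tuned ridge regression.

The closest work is that of Ruben and Pehlevan (2023). They used the replica method to derive the risk of feature ensembles with deterministic, possibly unequal, penalties. The fixed-penalty prediction formula in our Lemma B.1 is a special case of theirs. They also studied penalties that are optimal for each member, but with diffuse coefficients, for which the effect found here vanishes.

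Several other ingredients are known. Hastie et al. (2022) proved the consistency of GCV for a single ridge regression, and Li (1985) connected GCV with Stein estimation. The benefit of shrinking groups separately goes back to Efron and Morris (1973). Our result for inflated GCV is a regression analogue of the block thresholding of Cai (1999), and the inflated criterion appears in Kim and Gu (2004). Cannings and Samworth (2017) and Tian and Feng (2021) adapt to low-dimensional structure by explicitly selecting among random subspaces. To our knowledge, it has not been shown that separate tuning alone makes a uniform ridge ensemble exploit sparsity.

Section 2 defines the estimator and treats fixed penalties. Section 3 gives the excess risk for sparse coefficients. Section 4 compares the unscaled ensemble with ridge regression, and Section 5 concludes. The theorems are proved in the Appendices.

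**Notation.** We write $x_i$ for the $i$th row of $X$, $x^{(j)}$ for its $j$th column, and $X_S$ for the columns in $S$. Vectors indexed by $S$ are padded with zeros when needed. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\mathrm E_S$ averages over the subset only. The constant $C$ may change from line to line.

## 2. Subset Regression With Separate Tuning

### 2.1. Problem setting

Consider the model
$$y=X\beta+\epsilon,$$
where $X\in\mathbb R^{n\times p}$ has independent $N(0,1)$ entries and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. Put $h=\|\beta\|^2$. Our estimators are scale equivariant, so we normalize $\mathrm{Var}(y_i)=h+\sigma^2=1$.

We fix $\ell\in(0,1)$ and assume that the signal-to-noise ratio is at most $1/\ell$, that is, $h\le 1/(1+\ell)$. For $m\ge1$, let $B_m$ be the set of such $\beta$ with at most $m$ nonzero entries.

The excess risks of an estimator $b$ at a new input and at the training inputs are
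$$\mathcal R(b)=\mathrm E\|b-\beta\|^2,\qquad \mathcal R_{\rm in}(b)=n^{-1}\mathrm E\|X(b-\beta)\|^2 .$$

### 2.2. The ensemble

Let $k$ be the subset size and $f=k/p$ the sampling ratio. For a subset $S$, put
$$\hat\beta_S(\lambda)=(X_S^\top X_S+\lambda I)^{-1}X_S^\top y,\qquad 
\mathrm{GCV}_\alpha(\lambda)=\frac{\|y-Hy\|^2}{(n-\alpha\,\mathrm{tr}H)^2},$$
where $H=X_S(X_S^\top X_S+\lambda I)^{-1}X_S^\top$. Ordinary GCV has $\alpha=1$, and we use this value unless stated otherwise. We use $\alpha>1$ only when $\alpha k<n$.

**Algorithm 1. Separately Tuned Ensemble.**

- **Sample:** Draw $T$ independent, uniformly distributed subsets $S_1,\ldots,S_T$ of size $k$.
- **Tune:** For each subset $S$, let $\hat\lambda_S$ be the largest minimizer of $\mathrm{GCV}_\alpha$ on $[\ell k,\infty]$. Put $\hat\beta_S=\hat\beta_S(\hat\lambda_S)$.
- **Combine:** Return $\hat\beta^{\rm ens}=T^{-1}\sum_{t=1}^T\hat\beta_{S_t}$ and $\tilde\beta=f^{-1}\hat\beta^{\rm ens}$.

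For $T=\infty$, the average means $\mathrm E_S\hat\beta_S$. The estimator $\hat\beta^{\rm ens}$ is ENSURE with a specified search range for the penalty. This range contains the optimal penalty of each member, which is $k(1-\|\beta_S\|^2)/\|\beta_S\|^2$.

The factor $f^{-1}$ in $\tilde\beta$ is the Horvitz–Thompson weight, since $\beta=f^{-1}\mathrm E_S\beta_S$. It appears in the survey sampling argument of Zhu, Liang and Ruppert (2023), but not in their final algorithm.

### 2.3. Fixed penalties

For $h>0$, let $\hat\beta^{\rm or}$ be the oracle ridge estimator, which uses all the features and $\lambda=p\sigma^2/h$. A standard invariance argument (compare Dicker (2016)) gives our benchmark.

**Proposition 1.** *Let $b$ be any constant multiple of an ensemble whose members share a deterministic penalty. For all $k$ and $T$,*
$$\mathcal R(b)\ge\mathcal R(\hat\beta^{\rm or})\ge\frac{h\sigma^2p}{nh+p\sigma^2},\qquad \mathcal R_{\rm in}(b)\ge\mathcal R_{\rm in}(\hat\beta^{\rm or}).$$

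**Proof.** These risks are unchanged by signed permutations of $\beta$. We may therefore take $\beta$ uniform on its orbit, with mean zero and covariance $(h/p)I$. Given $X$ and the subsets, $b$ is linear in $y$. Among linear estimators, $\hat\beta^{\rm or}$ has the smallest error covariance, namely $\sigma^2(X^\top X+\lambda I)^{-1}$. By Jensen's inequality, its expected trace is at least $\sigma^2p/(n+\lambda)$. ∎

Taking $h=1/2$ shows that the worst-case risk is at least $p/\{2(n+p)\}$, even over $B_1$. With a fixed penalty, sparsity is of no help.

## 3. The Excess Risk for Sparse Coefficients

Write $\mathcal R^*=\sup_{\beta\in B_m}\mathcal R(\tilde\beta)$. We begin with a finite-sample bound.

**Theorem 1.** *Fix $\alpha\ge1$. There are constants $c_0,C>0$ and $\tau\ge0$, depending only on $\alpha$ and $\ell$, such that, for $k\le c_0n$ and $T\ge p/k$,*
$$\mathcal R^*\le C\left(\frac{mk}{n}+\frac{p}{nk}\,e^{-\tau k}+\frac1{Tf}\right).\tag{3.1}$$
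*If $\alpha>1$, then $\tau>0$.*

The first term comes from members that contain an important feature, the second from members that contain none, and the third from using finitely many members.

For $\alpha>1$, take $k=\lceil\tau^{-1}\log(ep/m)\rceil$ and $T$ large. The bound is then of order $m\log(ep/m)/n$, the minimax rate for sparse regression (Raskutti, Wainwright and Yu (2011)).

For ordinary GCV, the first two terms balance at order $\sqrt{mp}/n$. To find the exact risk, we identify the estimator to which the ensemble converges. Define
$$\psi(\beta)_j=\frac{\beta_j^3}{\beta_j^2+k/n}.$$

**Theorem 2.** *Let $T=\infty$, $k\to\infty$, $k/n\to0$, and $mk^{3/2}/p\to0$. There is a vector $g\sim N(0,I_p)$, determined by the data and $\beta$, such that, uniformly over $B_m$,*
$$\mathrm E\left\|\tilde\beta-\psi(\beta)-\frac{g}{\sqrt{\pi nk}}\right\|^2\le o\!\left(\frac p{nk}\right)+\frac{Chk}{n}.\tag{3.2}$$

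Thus the ensemble keeps coefficients well above $\sqrt{k/n}$ and suppresses those well below it. The subset size acts as a threshold, whereas with a common penalty it acts as a ridge parameter. The approximating estimator in (3.2) has risk
$$M(\beta)=\sum_{j=1}^p\beta_j^2\left(\frac{k}{n\beta_j^2+k}\right)^2+\frac{p}{\pi nk}\le\frac{mk}{4n}+\frac p{\pi nk}.\tag{3.3}$$
Our main result shows that minimizing the right side gives the exact answer over all subset sizes.

**Theorem 3.** *Let $n\to\infty$ and $p/m\to\infty$, and put*
$$r_n=\frac1n\sqrt{\frac{mp}{\pi}}.$$

*(a) Suppose $r_n\to0$, $k\sim2\sqrt{p/(\pi m)}$, and $Tfr_n\to\infty$. Then $\mathcal R^*=O(r_n)$. If also $m\to\infty$, then $\mathcal R^*/r_n\to1$.*

*(b) For any sequences $1\le k\le p$ and $1\le T\le\infty$ along which $\mathcal R^*\to0$, we have $\mathcal R^*\ge\{1-o(1)\}r_n$.*

*In particular, $\tilde\beta$ can be made uniformly consistent over $B_m$ if and only if $mp=o(n^2)$.*

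The required sample size is the geometric mean of $p$, which ridge regression needs, and $m$, which an oracle knowing the support needs. For example, let $p=n^{3/2}$ and $m=n^{1/4}$. Every fixed-penalty ensemble is then asymptotically no better than predicting zero, whereas separate tuning gives a risk tending to zero.

**Remark 1.** The factor $f^{-1}$ affects only the scale of the predictions. Under Theorem 3(a), with $h$ bounded away from zero, the angle between the unscaled estimator $\hat\beta^{\rm ens}$ and $\beta$ tends to zero in probability.

**Remark 2.** The order of the risk does not require a very large ensemble. Suppose $k$ divides $p$ and the subsets are the $p/k$ blocks of a partition. The proof of Theorem 1 then gives (3.1) without its last term.

## 4. Comparison With the Oracle Ridge Regression

Zhu, Liang and Ruppert (2023) recommend a subset size proportional to $n$, about ten members, and no rescaling. We now study this version when $p$ is also proportional to $n$.

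Let $p/n\to\gamma\in(0,\infty)$ and $k/p\to f\in(0,1]$, with $h>0$ and $T\le\infty$ fixed. Assume that, for each $i$, the $i$th largest of the $\beta_j^2$ converges to $\nu_i$. This always holds along a subsequence. Put
$$\omega=\frac{\sum_i\nu_i^2}{h^2}=\lim\frac{\sum_j\beta_j^4}{(\sum_j\beta_j^2)^2}.$$
Then $\omega=0$ exactly when $\max_j|\beta_j|\to0$.

With independent Bernoulli$(f)$ variables $I_i,I_i'$, define
$$U=fh+\sum_i(I_i-f)\nu_i,\qquad U'=fh+\sum_i(I'_i-f)\nu_i,\qquad V=f^2h+\sum_i(I_iI_i'-f^2)\nu_i .$$
These are the limiting signal strengths in two subsets and in their intersection. Finally, let
$$a(u,c)=\frac{2u}{u+c+\sqrt{(u+c)^2-4cu^2}}.$$

**Theorem 4.** *With $a=a(U,\gamma f)$ and $a'=a(U',\gamma f)$,*
$$\sigma^2+\mathcal R(\hat\beta^{\rm ens})\to\frac1T\,\mathrm E(1-aU)+\left(1-\frac1T\right)\mathrm E\,\frac{1-aU-a'U'+aa'V}{1-\gamma f^2aa'},\tag{4.1}$$
*whereas $\sigma^2+\mathcal R(\hat\beta^{\rm or})\to1-h\,a(h,\gamma)$.*

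When $\omega>0$, the signal $U$ captured by a member remains random in the limit, and GCV makes the shrinkage factor $a$ increase with it. This positive association is the source of the following gain.

**Theorem 5.** *(a) If $\omega=0$, no choice of $f$ and $T$ gives a limiting risk below that of $\hat\beta^{\rm or}$.*

*(b) There is a constant $K=K(h,\gamma)$ such that the limiting risk of $\hat\beta^{\rm ens}$ is strictly below that of $\hat\beta^{\rm or}$ whenever $f<1$ and $1-f+1/T<\omega/K$.*

*Part (a) also holds for $\mathcal R_{\rm in}$, and so does part (b) if $h\le1/2$.*

The gain is not confined to $f$ near one or to large $T$. Table 1 evaluates (4.1) for $p=2n$, $k=n$, and a signal-to-noise ratio of three.

**Table 1.** Limiting excess risk $\mathcal R$ for $h=3/4$, $\gamma=2$, and $f=1/2$.

| Coefficients | $T=1$ | $T=2$ | $T=10$ | $T=\infty$ | Oracle ridge |
|---|---|---|---|---|---|
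| One nonzero ($\omega=1$) | 0.538 | 0.471 | 0.418 | 0.404 | 0.500 |
| Diffuse ($\omega=0$) | 0.639 | 0.610 | 0.586 | 0.581 | 0.500 |

**Remark 3.** For large $\gamma$, we have $a(u,\gamma f)=u/(\gamma f)+O(\gamma^{-2})$. Substituting this in (4.1) with $T=\infty$ gives
$$\lim_{\gamma\to\infty}\lim_{n\to\infty}\frac{h-\mathcal R(\hat\beta^{\rm ens})}{h-\mathcal R(\hat\beta^{\rm or})}=\frac{2\,\mathrm EU^2/f-(\mathrm EU)^2}{h^2}=1+\omega^2-(1-f-\omega)^2 .$$
The unscaled ensemble can therefore explain up to twice as much variance as the best ridge regression.

## 5. Conclusion

Tuning the members of a subset ensemble separately turns a linear smoother into a thresholding estimator. For independent Gaussian features, it reduces the sample size required by the rescaled ensemble from $p$ to $\sqrt{mp}$, and an inflated criterion attains the minimax rate. It also gives a mechanism by which ENSURE can benefit from sparsity and outperform ridge regression.

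Three questions remain. First, a small subset mainly measures marginal association, so correlated features require a separate analysis. Second, we have not analyzed a data-driven choice of $k$, nor established the exact constant in Theorem 3(a) for bounded $m$. Third, the simulations of Zhu, Liang and Ruppert (2023) use small samples, in-sample loss with $h=3/4$, and mostly correlated features. Our theorems do not cover that setting, where other effects may also operate.

# Appendices

## A. Proofs of the Results for Sparse Coefficients

In this appendix, $c=k/n$ and constants depend only on $\alpha$ and $\ell$. The singular value decomposition gives
$$\|\hat\beta_S(\lambda)\|^2\le\frac{\|y\|^2}{4\lambda}.\tag{A.1}$$
If each vector $v_S$ is supported in $S$, the Cauchy–Schwarz inequality in each coordinate gives
$$\|f^{-1}\mathrm E_Sv_S\|^2\le f^{-1}\mathrm E_S\|v_S\|^2.\tag{A.2}$$

Let $J_\kappa(v)=(1-\kappa/\|v\|^2)_+v$ be the positive-part James–Stein map. Differentiation shows that it is 2-Lipschitz in $v$. It also satisfies
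$$\|J_\kappa(v)-J_{\kappa'}(v)\|\le2|\sqrt\kappa-\sqrt{\kappa'}|,\qquad\|J_\kappa(v)-v\|\le\sqrt\kappa.\tag{A.3}$$

### A.1. Three lemmas

For a fixed subset $S$, put
$$z=\frac{X^\top y}{\|y\|},\quad\Delta=\frac{X_S^\top X_S}{n}-I,\quad\kappa=\frac{\mathrm{tr}(X_S^\top X_S)}n,\quad\eta=\|\Delta\|+c+\left|\frac{\|y\|}{\sqrt n}-1\right|.$$
The first lemma is deterministic. Its error is multiplicative, which matters because most members are close to zero.

**Lemma A.1.** *There is $\eta_0>0$ such that, if $\eta\le\eta_0$ and $z_S\ne0$,*
$$\|\sqrt n\hat\beta_S-J_{\alpha\kappa}(z_S)\|\le C\eta\,\|J_{\alpha\kappa}(z_S)\|.$$

**Proof.** Use the parameter $a=n/(n+\lambda)\in[0,1/(1+\ell c)]$. Let $\delta_i$ be the eigenvalues of $\Delta$. Let $u_i$ be the coordinates of $y/\|y\|$ along the corresponding left singular vectors of $X_S$. On these vectors, $H$ has eigenvalues $d_i=a(1+\delta_i)/(1+a\delta_i)$. Put
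$$W=\frac{\|y-Hy\|^2}{\|y\|^2}=1-\sum_iu_i^2(2d_i-d_i^2),$$
$$A(a)=n\sum_i\frac{u_i^2(1+\delta_i)}{(1+a\delta_i)^3},\qquad B(a)=\sum_i\frac{1+\delta_i}{(1+a\delta_i)^2}.$$
Then $A(0)=\|z_S\|^2$ and $B(0)=\kappa$. The derivatives in $a$ are $W'=-2(1-a)A(a)/n$ and $(\mathrm{tr}H)'=B(a)$. With $Q=\alpha\kappa/\|z_S\|^2$, the derivative of $\mathrm{GCV}_\alpha$ therefore has the sign of
$$QW-(1-a)\,\frac{A(a)}{A(0)}\,\frac{B(0)}{B(a)}\left(1-\frac{\alpha\,\mathrm{tr}H}{n}\right).\tag{A.4}$$
Each of the last three factors is $1+O(a\eta)$. Moreover,
$$0\le Q(1-W)\le2Q\sum_iu_i^2d_i\le\frac{4aQ\|z_S\|^2}{n}=\frac{4a\alpha\kappa}n=O(a\eta).$$
Hence (A.4) equals $Q-1+a\{1+O(\eta)\}$, uniformly in $a$.

Put $a_0=(1-Q)_+$. The criterion is strictly decreasing for $a<a_0/(1+C\eta)$ and strictly increasing for $a>a_0/(1-C\eta)$. The upper endpoint of the search interval is at least $a_0/(1+\eta)$. Thus every minimizer satisfies $\hat a=a_0\{1+O(\eta)\}$. The result follows from $J_{\alpha\kappa}(z_S)=a_0z_S$ and
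$$\sqrt n\hat\beta_S=\hat a\,(I+\hat a\Delta)^{-1}z_S\,\frac{\|y\|}{\sqrt n}.\qquad∎$$

We next pass to a sequence model. Given $y$, the rows $x_i$ are independent $N(y_i\beta,I-\beta\beta^\top)$. Therefore
$$g=(I-\beta\beta^\top)^{-1/2}(z-\|y\|\beta)\sim N(0,I_p).$$
Put $\theta=\sqrt n\beta$ and $w=\theta+g$. Since $(I-\beta\beta^\top)^{1/2}=I-\beta\beta^\top/(1+\sigma)$,
$$z=w+\zeta\beta,\qquad\zeta=\|y\|-\sqrt n-\frac{\beta^\top g}{1+\sigma},\qquad\mathrm E\zeta^4\le C.\tag{A.5}$$

**Lemma A.2.** *There is $c_0\in(0,1)$ such that, for $c\le c_0$ and every fixed $S$,*
$$\mathrm E\|\sqrt n\hat\beta_S-J_{\alpha k}(w_S)\|^2\le Cc\,(1+\|\theta_S\|^2).$$
*If $\beta_S=0$, then also $\mathrm E\|\sqrt n\hat\beta_S\|^2\le Ce^{-\tau k}$, where $\tau=0$ for $\alpha=1$ and $\tau>0$ for $\alpha>1$.*

**Proof.** With probability at least $1-2e^{-t^2/2}$, all singular values of $X_S$ lie within $\sqrt k+t$ of $\sqrt n$ (Davidson and Szarek (2001, Theorem II.13)). Also, $y\sim N(0,I_n)$. For small $c_0$, it follows that
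$$\mathrm E\eta^4\le Cc^2,\qquad\Pr(\eta>\eta_0)\le Ce^{-n/C}.$$
Since $n\kappa\sim\chi^2_{nk}$, the Lipschitz property, (A.3), and (A.5) give
$$\{\mathrm E\|J_{\alpha\kappa}(z_S)-J_{\alpha k}(w_S)\|^4\}^{1/2}\le\frac Cn(1+\|\theta_S\|^2).$$
Furthermore, $\|J_{\alpha k}(w_S)\|\le2\|\theta_S\|+\big|\|g_S\|^2-k\big|/\sqrt k$, so
$$\{\mathrm E\|J_{\alpha k}(w_S)\|^4\}^{1/2}\le C(1+\|\theta_S\|^2).$$
On $\{\eta\le\eta_0\}$, apply Lemma A.1 and the Cauchy–Schwarz inequality. By (A.1), the complementary event contributes at most $Cn^2e^{-n/C}$. This proves the first claim, and the second for $\alpha=1$.

Now let $\alpha>1$ and $\beta_S=0$, so that $z_S=g_S$. On $\{\eta\le\eta_0\}$, Lemma A.1 gives
$$\|\sqrt n\hat\beta_S\|\le C\|g_S\|\,\mathbf 1\{\|g_S\|^2>\alpha\kappa\}.$$
The event in the indicator has probability at most
$$\Pr(\chi_k^2>\sqrt\alpha\,k)+\Pr(\chi^2_{nk}<nk/\sqrt\alpha)\le2e^{-k/C}.$$
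The Cauchy–Schwarz inequality and the same bound on $\{\eta>\eta_0\}$ complete the proof. ∎

For $\alpha=1$ and $T=\infty$, define $\hat\theta=f^{-1}\mathrm E_SJ_k(w_S)$. By Lemma A.2 and (A.2), for $c\le c_0$,
$$\mathrm E\|\sqrt n\tilde\beta-\hat\theta\|^2\le Cc\left(\frac pk+nh\right).\tag{A.6}$$

**Lemma A.3.** *Let $\Psi(x)=x^3/(x^2+k)$ act coordinatewise. If $k\to\infty$ and $mk^{3/2}/p\to0$, then, uniformly over $\theta$ with at most $m$ nonzero entries,*
$$\mathrm E\|\hat\theta-\Psi(\theta)-g/\sqrt{\pi k}\|^2=o(p/k).$$
*If $\theta=0$, then $\mathrm E\|\hat\theta\|^2\ge p/(Ck)$ for all $1\le k\le p$.*

**Proof.** For $v\ge0$, put $F(x,v)=x\{1-k/(x^2+v)\}_+$. Then
$$\hat\theta_j=\mathrm E_S\{F(w_j,\|w_{S\setminus j}\|^2)\mid j\in S\}.$$
Write $\bar x=\min(|x|,\sqrt k)$. Treating $x^2\le k$ and $x^2>k$ separately gives
$$|F(x,v)-F(x,v')|\le\bar x\min(1,|v-v'|/k).\tag{A.7}$$
Also, $\sum_j\mathrm E\bar w_j^2\le p+mk\le2p$ eventually. We make three approximations, each with total mean squared error $o(p/k)$.

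First, replace $w_{S\setminus j}$ by $g_{S\setminus j}$. Given $j\in S$, the set $S\setminus j$ meets the support of $\theta$ with probability at most $mf$. By (A.7), the total error is at most
$$2pm^2f^2=\frac{2p}{k}\left(\frac{mk^{3/2}}p\right)^2.$$

Second, condition on $w_j$. The resulting quantity is a U-statistic of order $k-1$ in $p-1$ independent, identically distributed variables. Its mean is $\phi(w_j)$, where
$$\phi(x)=\mathrm EF(x,\chi),\qquad\chi\sim\chi^2_{k-1}.$$
Its variance is at most $(k-1)/(p-1)$ times the variance of its kernel (Hoeffding (1948)). By (A.7) and $\mathrm E(\chi-k)^2\le2k$, this is at most $2f\bar w_j^2/k$. Replacing each U-statistic by its conditional mean thus costs at most $4fp/k$ in total, and $f\to0$.

Third, we approximate $\phi$. Since $\Psi(x)=F(x,k)$, (A.7) gives $|\phi-\Psi|\le\sqrt2$. As $\Psi$ is 2-Lipschitz, the coordinates with $\theta_j\ne0$ contribute $O(m)=o(p/k)$.

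For the other coordinates, note that
$$\sqrt k\,\phi(x)=x\,\mathrm E\,\frac{\sqrt k\,(x^2+\chi-k)_+}{x^2+\chi}.$$
The variable in the expectation converges in law to $\sqrt2Z_+$, with $Z\sim N(0,1)$. Its $L^2$ norm is at most $x^2+\sqrt2$. Hence $\sqrt k\,\phi(x)\to x/\sqrt\pi$, and dominated convergence gives
$$\mathrm E\{\sqrt k\,\phi(Z)-Z/\sqrt\pi\}^2\to0.$$
This proves the first claim.

If $\theta=0$, then $\mathrm E(\hat\theta_j\mid w_j)=\phi(w_j)$, so $\mathrm E\|\hat\theta\|^2\ge p\,\mathrm E\phi(Z)^2$. The quantity $k\,\mathrm E\phi(Z)^2$ is positive for each $k\ge1$ and tends to $1/\pi$. This proves the second claim. ∎

### A.2. Proof of Theorem 1

By (A.3), $\|J_{\alpha k}(w_S)-\theta_S\|\le\sqrt{\alpha k}+\|g_S\|$. Since $\|\theta_S\|^2\le n$, Lemma A.2 gives $\mathrm E\|\hat\beta_S-\beta_S\|^2\le Ck/n$ for every $S$. If $\beta_S=0$, it gives the bound $Ce^{-\tau k}/n$. A random subset meets the support with probability at most $mf$. Therefore
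$$D:=f^{-1}\mathrm E\,\mathrm E_S\|\hat\beta_S-\beta_S\|^2\le C\left(\frac{mk}n+\frac p{nk}e^{-\tau k}\right).$$
By (A.2) and $\beta=f^{-1}\mathrm E_S\beta_S$, the risk for $T=\infty$ is at most $D$.

Given the data, the members are independent and identically distributed. A finite $T$ therefore adds a nonnegative variance term, which is at most
$$\frac{\mathrm E\,\mathrm E_S\|\hat\beta_S\|^2}{Tf^2}\le\frac{2(D+h)}{Tf}.\tag{A.8}$$
This proves (3.1).

For the partition in Remark 2, the risk is the sum of $\mathrm E\|\hat\beta_S-\beta_S\|^2$ over the $p/k$ blocks. At most $m$ of these meet the support, so the same bounds apply. ∎

### A.3. Proofs of Theorems 2 and 3

Theorem 2 follows from (A.6) and Lemma A.3, because $\Psi(\theta)=\sqrt n\,\psi(\beta)$. Under its conditions, the triangle inequality gives
$$\left|\mathcal R(\tilde\beta)^{1/2}-M(\beta)^{1/2}\right|^2\le o\!\left(\frac p{nk}\right)+Chc.\tag{A.9}$$

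In Theorem 3(a), we have $k\to\infty$, $c\sim2r_n/m\to0$, and $mk^{3/2}/p=O(k^{-1/2})$. Thus (A.9) applies. Both terms on the right of (3.3) are asymptotic to $r_n/2$, while $hc=O(r_n/m)$. The term (A.8) is $o(r_n)$. This gives the upper bounds in part (a). The matching lower bound follows from part (b).

For part (b), a finite $T$ only increases the risk, so we take $T=\infty$. Suppose that, along a subsequence, $\mathcal R^*\to0$ and $\mathcal R^*\le(1-\varepsilon)r_n$ for some $\varepsilon>0$. We derive a contradiction in four steps, passing to further subsequences as needed.

*Step 1: $c\to0$.* Take $\beta=(2^{-1/2},0,\ldots,0)^\top$. By symmetry, $\mathrm E\tilde\beta_1=\mathrm E(\hat\beta_S)_1$ for any fixed $S$ containing 1. If $c\to\infty$, this tends to zero by (A.1). If $c\to c_\infty\in(0,\infty)$, it tends to $a(1/2,c_\infty)\beta_1$ by Lemma B.1 below, and $a(1/2,c_\infty)<1$. In both cases, the bias contradicts $\mathcal R^*\to0$.

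*Step 2: $k\to\infty$.* Take $\beta=0$. By (A.6), Lemma A.3, and $c\to0$,
$$\mathcal R^*\ge\frac{p}{Cnk}.\tag{A.10}$$
Since $\mathcal R^*\le r_n$, we obtain $k\ge C^{-1}\sqrt{p/m}\to\infty$.

*Step 3: $mc=O(\mathcal R^*)$.* Suppose instead that $\mathcal R^*/(mc)\to0$. Let $\beta$ have $m$ equal nonzero entries, with $h=4\mathcal R^*$. This vector lies in $B_m$ eventually.

For $v\sim N(\mu,I_k)$ and bounded $\varphi$, we have $\mathrm E\{v\varphi(\|v\|^2)\}=\mu\,\mathrm E\varphi\{\chi^2_{k+2}(\|\mu\|^2)\}$, where the chi-squared variable is noncentral (Bock (1975)). Hence
$$\mathrm E\hat\theta_j=\theta_j\,\mathrm E\left[\left\{1-\frac{k}{\chi^2_{k+2}(\|\theta_S\|^2)}\right\}_+\,\Big|\,j\in S\right].$$
Given $S$, the mean of the positive part is at most
$$\frac{2+\|\theta_S\|^2+(2k+4+4\|\theta_S\|^2)^{1/2}}{k}.$$
In addition,
$$\frac{\mathrm E_S(\|\theta_S\|^2\mid j\in S)}k\le\frac h{mc}+\frac{nh}p\le\frac{4\mathcal R^*}{mc}+4\sqrt{\frac mp}\to0 .$$
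It follows that $\|\mathrm E\hat\theta\|^2=o(nh)$. By (A.10), the right side of (A.6) is also $o(nh)$. Thus $\|\mathrm E\tilde\beta\|^2=o(h)$, and the squared bias is $\{4+o(1)\}\mathcal R^*$. This exceeds $\mathcal R^*$, which is impossible.

*Step 4: the constant.* Step 3 gives $mc\to0$ and $k=O(\sqrt{p/m})$, so Theorem 2 applies. Let $\beta$ have $m$ entries equal to $\sqrt c$ and the rest zero. Then $h=mc\to0$, and (3.3) holds with equality. By (A.9) and the arithmetic–geometric mean inequality,
$$\mathcal R^*\ge\{1-o(1)\}\left(\frac{mk}{4n}+\frac p{\pi nk}\right)\ge\{1-o(1)\}r_n .$$
This is the required contradiction. ∎

## B. Proofs of Theorems 4 and 5

### B.1. Two members

The next lemma places no restriction on $p$.

**Lemma B.1.** *Fix $h$. Let $S,S'$ be deterministic subsets of size $k$. Suppose that $k/n\to c\in(0,\infty)$, $|S\cap S'|/n\to s$, and*
$$(\|\beta_S\|^2,\|\beta_{S'}\|^2,\|\beta_{S\cap S'}\|^2)\to(u,u',v).$$
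*Put $a=a(u,c)$ and $\rho=1-ca$, and define $a',\rho'$ similarly. Then $\mathrm E\beta^\top\hat\beta_S\to au$,*
$$\sigma^2+\mathrm E(\hat\beta_S-\beta)^\top(\hat\beta_{S'}-\beta)\to\mathcal E:=\frac{1-au-a'u'+aa'v}{1-saa'},\tag{B.1}$$
$$n^{-1}\mathrm E(\hat\beta_S-\beta)^\top X^\top X(\hat\beta_{S'}-\beta)\to\sigma^2(1-\rho-\rho')+\rho\rho'\mathcal E.\tag{B.2}$$
*The same limits hold for the deterministic penalties $k(1-u)/u$ and $k(1-u')/u'$.*

**Proof.** We first treat fixed penalties $n/t$ and $n/t'$, with $t,t'\ge0$, by the usual leave-one-out arguments. Write
$$G=(I+tX_SX_S^\top/n)^{-1},\qquad r=Gy,\qquad b=\hat\beta_S(n/t)=tX_S^\top r/n,$$
and use primes for the second member. By the Marchenko–Pastur theorem, $\mathrm{tr}\,G/n\to\rho$ in probability, where for now $a$ and $\rho$ are defined by
$$\rho=1-ca,\qquad t=\frac a{(1-a)(1-ca)},\qquad0\le a<\min(1,1/c).$$

Since $\sqrt{t/n}\,\|GX_S\|\le1/2$, the map $X\mapsto G$ is $\sqrt{t/n}$-Lipschitz from the Frobenius norm to the operator norm. The gradient of $\|r\|$ with respect to $(X,\epsilon/\sigma)$ therefore has norm at most $1+\sqrt{t/n}\,\|y\|$. The Gaussian Poincaré inequality gives
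$$\mathrm{Var}(G_{11})\le t/n,\qquad\mathrm{Var}\|r\|=O(1).$$
By exchangeability of the rows, $G_{11}\to\rho$ in probability.

*Deleting a row.* Let $b^{(1)}$ be the fit without the first observation, and put $\tilde r=y_1-x_1^\top b^{(1)}$. Then
$$r_1=G_{11}\tilde r,\qquad\|b-b^{(1)}\|\le(t/n)\|x_{1,S}\|\,|\tilde r|.$$
All moments of $\tilde r$ are bounded, by (A.1) and independence. Put $\mathcal E_n=\sigma^2+\mathrm E(b-\beta)^\top(b'-\beta)$. Conditioning on the other rows yields
$$\mathrm E\,r^\top r'/n=\rho\rho'\mathcal E_n+o(1),\qquad\mathrm E\,\epsilon^\top r/n=\rho\sigma^2+o(1).\tag{B.3}$$

*Deleting a column.* For $j\in S$, define $G_j$ as $G$ without column $j$. Put
$$r^{[j]}=G_j(y-x^{(j)}\beta_j),\qquad\xi_j=x^{(j)\top}r^{[j]}/n,\qquad\rho_j=x^{(j)\top}G_jx^{(j)}/n.$$
Both $G_j$ and $r^{[j]}$ are independent of $x^{(j)}$. The equation $G^{-1}r=y$ gives
$$r=r^{[j]}-G_jx^{(j)}(b_j-\beta_j),\qquad b_j=\frac{t(\rho_j\beta_j+\xi_j)}{1+t\rho_j}.$$
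In every $L^q$ with $q<\infty$, and uniformly in $j$, we have $\rho_j\to\rho$ and $\xi_j=O(n^{-1/2})$. Consequently,
$$\sum_{j\in S}\mathrm E(b_j-a\beta_j-a\xi_j/\rho)^2\to0,\qquad\mathrm E\|r-r^{[j]}\|^2=O(n\beta_j^2+1).$$
We also have $\mathrm E\xi_j=0$. For $j\in S\cap S'$, we have $\mathrm E\xi_j\xi_j'=n^{-2}\mathrm E\,r^{[j]\top}r'^{[j]}$. In the sum over these $j$, replacing $r^{[j]},r'^{[j]}$ by $r,r'$ costs
$$O\Big\{n^{-3/2}\sum_{j\in S}(n\beta_j^2+1)^{1/2}\Big\}=O(n^{-1/2}).$$
Together with (B.3), this gives
$$\mathrm E\beta^\top b\to au,\qquad\mathrm E\,b^\top b'=aa'(v+s\mathcal E_n)+o(1).$$
Substitute these into $\mathcal E_n=1-\mathrm E\beta^\top b-\mathrm E\beta^\top b'+\mathrm E\,b^\top b'$. Since $saa'\le ca<1$, we obtain (B.1) for fixed penalties. Equation (B.2) follows from (B.3) and $X(b-\beta)=\epsilon-r$.

*Tuning.* Taking $S'=S$ and $t'=t$, and using $\mathrm{Var}\|r\|=O(1)$, we obtain
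$$n\,\mathrm{GCV}_1(n/t)=\frac{\|r\|^2/n}{(\mathrm{tr}\,G/n)^2}\to\frac{1-2au+a^2u}{1-ca^2}$$
in probability. Both $\|r\|^2/n$ and $\mathrm{tr}\,G/n$ are monotone in $t$ and have continuous limits. The convergence is therefore uniform on compact sets of $t$.

The derivative of the limit in $a$ is $-2P(a)/(1-ca^2)^2$, where
$$P(a)=cua^2-(u+c)a+u=u(1-a)(1-ca)-ca(1-u).\tag{B.4}$$
Its unique minimizer is thus $a=a(u,c)$, corresponding to $t=u/\{c(1-u)\}\le1/(\ell c)$. The minimum value is $1-au$. Since the search interval is $0\le t\le n/(\ell k)$, the selected $t$ converges to this minimizer in probability.

Finally, $\|\partial b/\partial t\|\le\|X_S^\top y\|/n=O_p(1)$ and $\|X_S\|=O_p(\sqrt n)$. The bounds (A.1) and $\|r\|\le\|y\|$ give uniform integrability. The fixed-penalty limits therefore carry over to the tuned members, and likewise to the stated deterministic penalties. ∎

### B.2. Proof of Theorem 4

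For two independent random subsets,
$$\left(\|\beta_S\|^2,\|\beta_{S'}\|^2,\|\beta_{S\cap S'}\|^2,|S\cap S'|/n\right)\to(U,U',V,\gamma f^2)$$
in law. Indeed, the inclusion indicators of the $L$ largest coefficients become independent Bernoulli variables. The indicators within each of $S$, $S'$, and $S\cap S'$ are nonpositively correlated. Hence the remaining coefficients contribute variance at most $1/L$ to each squared norm, and $|S\cap S'|/n$ concentrates. We then let $L\to\infty$.

Lemma B.1 holds along every convergent subsequence of subsets, and its limits are continuous. By compactness, its approximation is uniform in $(S,S')$, so we may average it over the subsets.

Expanding the risk into $T$ diagonal terms and $T(T-1)$ cross terms gives (4.1). The same argument with (B.2) gives the limit of $\mathcal R_{\rm in}$. The oracle limit is the case $S=S'=\{1,\ldots,p\}$. ∎

### B.3. Proof of Theorem 5

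If $\omega=0$, then $U=U'=fh$. By Lemma B.1, the limiting risks equal those of an ensemble with one deterministic penalty. Part (a) follows from Proposition 1.

For part (b), constants depend on $h$ and $\gamma$. Put $q=1-f$. By taking $K\ge2$, we may assume $q\le1/2$ and $T\ge2$. Write
$$a_*=a(h,\gamma),\qquad\rho_*=1-\gamma a_*,\qquad\mathcal E_*=1-a_*h.$$
From (B.4),
$$h(1-a_*)=\gamma a_*\mathcal E_*,\qquad\rho_*\mathcal E_*=\sigma^2.\tag{B.5}$$

For $x=(u,\phi)$ and $x'=(u',\phi')$ in $[0,h]\times[1/2,1]$, define
$$\Gamma(x,x')=\frac{1-au-a'u'+aa'(u+u'-h)}{1-\gamma\phi\phi'aa'},$$
where $a=a(u,\gamma\phi)$ and $a'=a(u',\gamma\phi')$. This function is smooth and symmetric. At $x_*=(h,1)$, we have $\Gamma(x_*,x_*)=\mathcal E_*$.

Now take $x=(U,f)$ and $x'=(U',f)$. The variable
$$V-(U+U'-h)=q^2\Big(h-\sum_i\nu_i\Big)+\sum_i(1-I_i)(1-I_i')\nu_i$$
is nonnegative and has mean $q^2h$. The second expectation in (4.1) is therefore $\mathrm E\Gamma(x,x')+O(q^2)$.

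Since the mixed derivatives of $\Gamma$ are bounded,
$$|\Gamma(x,x')-\Gamma(x,x_*)-\Gamma(x_*,x')+\mathcal E_*|\le C\|x-x_*\|\,\|x'-x_*\|.$$
The variables $x,x'$ are independent, and $\mathrm E\|x-x_*\|\le2q$. Hence
$$\mathrm E\Gamma(x,x')-\mathcal E_*=2\,\mathrm E\{\Gamma(x,x_*)-\mathcal E_*\}+O(q^2).$$
Put $d=\gamma f\,a(U,\gamma f)$. By (B.5),
$$\Gamma(x,x_*)-\mathcal E_*=-\frac{\mathcal E_*}h\,\varphi(U)(U-fh),\qquad\varphi(U)=\frac{a_*d}{f(1-a_*d)}.\tag{B.6}$$
The function $a(u,c)$ has a positive derivative in $u$, as its parametrization by $t=u/\{c(1-u)\}$ shows. By compactness, $\varphi'\ge1/C$. Since $\mathrm EU=fh$,
$$\mathrm E\{\varphi(U)(U-fh)\}\ge\frac{\mathrm{Var}(U)}C=\frac{fq\,\omega h^2}C.$$
The first expectation in (4.1) is $\mathcal E_*+O(q)$. The limiting risk of the ensemble minus that of the oracle is therefore at most
$$-\frac{q\omega}C+Cq\left(q+\frac1T\right).$$
This is negative when $q>0$ and $q+1/T<\omega/K$, for $K$ large enough.

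For $\mathcal R_{\rm in}$, repeat the argument with $\sigma^2(1-\rho-\rho')+\rho\rho'\Gamma$ in place of $\Gamma$, where $\rho=1-\gamma\phi a$ and $\rho'=1-\gamma\phi'a'$. By (B.5), this multiplies $\varphi$ in (B.6) by $\rho_*(1-d)$. Equation (B.4) gives $d\le U\le h\le1/2$. On this range, the derivative of $d(1-d)/(1-a_*d)$ is
$$\frac{1-2d+a_*d^2}{(1-a_*d)^2}\ge\frac{a_*}4>0.$$
The covariance bound, and hence the conclusion, still holds. ∎
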